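# Near-Optimal Tail Bounds for Distributed SVM: A Cube-Root Law That Heterogeneity Does Not Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-round distributed learning of linear classifiers. Each of $K$ clients holds $n$ samples from its own distribution, and a server averages their models. Kavian, Chor, Sefidgaran and Zaidi bounded the expected margin generalization error of this scheme (D-SVM), and their bounds decrease with data heterogeneity. We determine how far such bounds can be improved when the clients are many. For features of norm at most $R$ and margin $\theta$, the expected error is at most zero once $K\ge 2R/\theta$, so the quantity of interest is the tail. For $K\gtrsim (R/\theta)\log(nK)$, we show that the best bound holding with probability $1-\delta$ is
$$
\frac{(R/\theta)^{1/3}\log^{1/3}(1/\delta)}{K^{2/3}\sqrt n}+\sqrt{\frac{\log(1/\delta)}{nK}},
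$$
up to a factor $O(\log^{1/6}(nK))$. The upper bound holds for arbitrary local algorithms and improves known tail bounds by a power of $K$. The lower bound is attained by SVM clients. Its cube-root term holds for every way of splitting one pooled distribution among them, from identical to disjoint.

## I. Introduction

Averaging independently trained models limits the influence of each client, and this should help generalization. For distributed support vector machines (D-SVM), Sefidgaran, Chor and Zaidi [2] showed that the expected margin generalization error is at most $R/(K\theta\sqrt n)$, up to logarithms. Kavian, Chor, Sefidgaran and Zaidi [1] replaced $R$ by the radius of each client's own data, at the price of an additive term of order $1/\sqrt n$, again up to logarithms. Heterogeneous clients have smaller radii, so their bound suggests that heterogeneity helps.

These results are upper bounds. They leave open the following question:

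*What is the smallest generalization error that can be guaranteed for D-SVM with probability $1-\delta$, and does it depend on how the data are split among the clients?*

We answer it when no single client can move a prediction across the margin. The answer involves two parameters,
$$
\tau=\frac{R^2}{K\theta^2},\qquad \lambda=\log\frac3\delta .
$$
In this notation the rate $R/(K\theta\sqrt n)$ is $\sqrt{\tau/(nK)}$.

### A. Main contributions

- We prove a tail bound of order $\sqrt{(\lambda+(\lambda^2\tau\log nK)^{1/3})/(nK)}$ for all client distributions and all local algorithms (Theorem 1).
- We match it, apart from the logarithm, by examples in which every client runs an SVM (Theorem 2). The main example works for every split of the pooled distribution.
- For the geometry used in the comparisons of [1], we show that the optimal tail bound is the same at all degrees of heterogeneity, up to logarithms (Theorem 3).

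### B. Relation to prior art

The closest tail bound is [2, Theorem 5]. Up to logarithms it is $R/(K\theta\sqrt n)+\sqrt{\lambda/n}$, so it never falls below $1/\sqrt n$. One can also apply centralized margin bounds [3], [4], whose optimal form is due to Larsen and Schalburg [5]. When the empirical margin risk is of constant order, these give $\sqrt{(R^2/\theta^2+\lambda)/(nK)}$. For $K\le(R/\theta)^2$, neither approach beats $1/\sqrt n$. At $K=(R/\theta)^{3/2}$ and fixed $\delta$, for example, we obtain $K^{-4/9}/\sqrt n$ up to the logarithm, and we show that this exponent is optimal.

Other information-theoretic analyses gain a factor $1/K$ for Bregman, Lipschitz or strongly convex losses [6], [7], or treat several communication rounds [8]. Uniform stability gives tails with a term linear in $\lambda$ [9], which is unavoidable in general [10]. To our knowledge, the exponents found here have not appeared in these lines of work.

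Our upper bound uses the supersample of Steinke and Zakynthinou [11], with one membership variable per client, much as in [7]. It also borrows two tools from discrepancy theory: the restoring drift of the self-balancing walk of Alweiss, Liu and Sawhney [12], and Banaszczyk's theorem [13]. Our lower bound uses majority votes on pure-noise labels, a classical hard case in error estimation [14].

### C. Notation

We write $[K]=\{1,\dots,K\}$, $x^+=\max(x,0)$ and $\operatorname{clip}_b(x)=\max(-b,\min(x,b))$. We set $\operatorname{sgn}(0)=0$. The vectors $e_0,e_1,\dots$ are orthonormal, logarithms are natural, and $D_{KL}$ is relative entropy. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For a finite set $\mathcal V$ of vectors, $\|v\|_{\mathcal V}=\max_{z\in\mathcal V}|\langle v,z\rangle|$.

## II. System model and preliminaries

Client $k\in[K]$ holds a dataset $S_k$ of $n$ independent samples $(x,y)\sim\mu_k$, where $x\in\mathbb R^d$, $\|x\|\le R$ and $y\in\{\pm1\}$. A possibly randomized algorithm maps $S_k$ to a model $W_k$ with $\|W_k\|\le1$. This normalization is stated in [2] and used in the proofs of [1]. The pairs $(S_k,W_k)$ are independent across clients.

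The server outputs $\overline W=\frac1K\sum_kW_k$. Its margin generalization error is
$$
\operatorname{gen}_\theta=\frac1K\sum_{k\in[K]}\Big[\mu_k\big(y\langle \overline W,x\rangle<0\big)-\frac1n\#\big\{(x,y)\in S_k:\ y\langle \overline W,x\rangle<\theta\big\}\Big].
$$
For given $n,K,R,\theta$, let $\mathsf G(\delta)$ be the smallest number such that $\mathbb P(\operatorname{gen}_\theta>\mathsf G(\delta))\le\delta$ for all dimensions, distributions and local algorithms.

**Definition 1 (Splits).** Let $\nu_1,\dots,\nu_M$ be distributions whose features lie in balls $B(a_m,\rho)$. A *split* is a nonnegative matrix $(\alpha_{k,m})$ with row sums $1$ and column sums $K/M$. It gives client $k$ the distribution $\mu_k=\sum_m\alpha_{k,m}\nu_m$.

All splits have the same pooled distribution $\frac1M\sum_m\nu_m$. In the $r$-th setup of [1], each row is supported on $r$ consecutive indices. The case $r=1$ is the most heterogeneous, and $r=M$ is homogeneous.

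**Definition 2 (Local SVM).** A client *runs the SVM* if $W_k$ is the minimum-norm minimizer of $\sum_{(x,y)\in S_k}(1-y\langle w,x\rangle/R)^+$ over $\|w\|\le1$.

On the unit ball this objective equals $n-\langle w,T_k\rangle$, where $T_k=\sum_{(x,y)\in S_k}yx/R$. Hence $W_k=T_k/\|T_k\|$, with $W_k=0$ if $T_k=0$.

## III. In-expectation bounds: A warm up

The following observation, proved in Appendix A, explains why we study the tail.

**Proposition 1.**

(i) If $K\theta\ge2R$, then $\mathbb E[\operatorname{gen}_\theta]\le0$ for all distributions and local algorithms.

(ii) If $(K+1)\theta<2R$, there is an instance with $\mathbb E[\operatorname{gen}_\theta]\ge1/\sqrt{12n}$ and $\mathbb P(\operatorname{gen}_\theta\ge1/(7\sqrt n))\ge1/12$.

Thus the in-expectation bounds of [1, Theorems 7–9] can be replaced by zero once $K\ge2R/\theta$, and this threshold is exact to within one client. The expectation is small because positive and negative errors cancel, so it does not certify the model that a given run produces. Part (ii) shows that no guarantee of smaller order than $1/\sqrt n$ is possible below the threshold.

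## IV. Tail bounds

### A. Upper bound

**Theorem 1.** There are absolute constants $C_0,C$ such that the following holds. If $K\theta\ge C_0R\log(2nK)$, then for all distributions, all local algorithms and all $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\operatorname{gen}_\theta\le C\sqrt{\frac{\lambda+\big(\lambda^2\,\tau\log(2nK)\big)^{1/3}}{nK}} .
$$

The proof is in Appendix B. We erase a random set of clients, slightly favoring those on which $\overline W$ overfits. If the remaining clients determine the classifier to within half the margin, they predict the erased data better than chance. By independence, this can happen only on an event of small probability.

To make the classifier recoverable, we steer the erasures so that their effects on the average nearly cancel. Balancing the cost of this steering against the gain in prediction produces the cube root.

### B. Lower bound

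**Theorem 2.** Suppose that every client runs the SVM.

(i) Let $K\theta\ge R\sqrt{\log(3K)}$ and $1\le M\le c\tau$. Under $\nu_m$, let the feature be $Re_m$ and the label be uniform. Then, for every split,
$$
\mathbb P\Big(\operatorname{gen}_\theta\ge c\sqrt{\tfrac{M}{nK}}\Big)\ge c\exp\Big(-C\sqrt{M^3/\tau}\Big).
$$

(ii) Let $\theta\le R/4$. Let every feature be $Re_1$, with label $+1$ with probability $3/4$. Then, for $0\le s\le\sqrt{nK}/8$,
$$
\mathbb P\big(\operatorname{gen}_\theta\ge s/\sqrt{nK}\big)\ge c\,e^{-Cs^2}.
$$

The proof is in Appendix C. In (i), the averaged model holds $M$ weighted votes on noise. Each vote falls inside the margin with probability about $\sqrt{M/\tau}$. All of them miss it with probability about $\exp(-M\sqrt{M/\tau})$, and then the model overfits like one with $M$ free parameters.

### C. The optimal tail

**Corollary 1.** Let $K\theta\ge C_0R\log(2nK)$, $\theta\le R/4$ and $\lambda_0\le\lambda\le nK$, where $\lambda_0$ is an absolute constant. Then
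$$
c\sqrt{\frac{\lambda+(\lambda^2\tau)^{1/3}}{nK}}\ \le\ \mathsf G(\delta)\ \le\ C\sqrt{\frac{\lambda+(\lambda^2\tau\log(2nK))^{1/3}}{nK}} .
$$
The lower bound is attained by homogeneous clients running the SVM.

The proof is in Appendix D. At fixed confidence, the parameter $\tau$ in the rate of [2] is replaced by $\tau^{1/3}$, and no smaller power is possible. Once $K\gtrsim(R/\theta)^2\log(nK)$, the guarantee is that of a single fixed classifier tested on $nK$ points.

The corollary also shows in what sense the earlier rate is optimal. Suppose that a bound of the shape used in [1, Theorem 2], namely $\mathsf G(\delta)\le\sqrt{(E+C'\lambda)/(nK)}$, holds for all $\delta$, with $C'\ge1$ a constant. For large $\tau$, taking $\lambda$ to be a small multiple of $\tau$ forces $E=\Omega(\tau)$. Conversely, Theorem 1 and the AM–GM inequality give such a bound with $E=O(\tau\log(2nK))$.

## V. Effect of data heterogeneity on generalization for D-SVM

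### A. Bounds for every split

Theorem 2(i) treats orthogonal centers. The next result, proved in Appendix E, treats prescribed centers.

**Theorem 3.** Fix centers $a_1,\dots,a_M$ spanning a subspace of dimension $p$, and a radius $\rho>0$ with $K\theta\ge2C_0\rho\log(2nK)$. Put
$$
R=\rho+\max_m\|a_m\|,\qquad \tau_\rho=\frac{\rho^2}{K\theta^2},\qquad \bar\lambda=\lambda+p\log\Big(1+\frac{8R}\theta\Big).
$$

(i) For all $\nu_1,\dots,\nu_M$, all splits and all local algorithms, with probability at least $1-\delta$,
$$
\operatorname{gen}_\theta\le C\sqrt{\frac{\bar\lambda+(\bar\lambda^2\tau_\rho\log(2nK))^{1/3}}{nK}} .
$$

(ii) Suppose also that $\theta\le\rho/4$, $d\ge p+K$ and $\lambda_0\le\lambda\le nK$. There are $\nu_1,\dots,\nu_M$ and local algorithms such that, for every split, with probability greater than $\delta$,
$$
\operatorname{gen}_\theta\ge c\sqrt{\frac{\lambda+(\lambda^2\tau_\rho)^{1/3}}{nK}} .
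$$

### B. Comparison

The comparison in [1] places the centers on a line through the origin, at spacing $\Delta$. Its bound for the $r$-th setup has the term $(\rho+(r-1)\Delta)/(K\theta\sqrt n)$, which grows as the clients become more homogeneous.

Here $p=1$, so the two parts of Theorem 3 agree up to logarithms. Neither depends on $r$, and $\Delta$ enters only through a logarithm. In this regime, therefore, the optimal guarantee does not share that growth in $r$.

### C. Discussion

Our statements concern worst-case guarantees. Heterogeneity may still help on a particular problem, and the two-client experiments of [1] lie outside our regime. The split can also affect the empirical margin risk, which we do not study.

Three gaps remain. The two sides of Corollary 1 differ by a factor $O(\log^{1/6}(2nK))$. We have not determined the tail for $2R\le K\theta<C_0R\log(2nK)$. Finally, the two parts of Theorem 3 need not agree when $p$ is large.

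# Appendices

The proofs follow the order of the statements. We write $V=\sum_kW_k$ and, unless stated otherwise, $z=yx/R$ and $t=K\theta/R$. Then $\tau=K/t^2$. A point is misclassified if $\langle V,z\rangle<0$, and it violates the margin if $\langle V,z\rangle<t$.

We use the Paley–Zygmund inequality in the form $\mathbb P(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\,\mathbb EX^2)$, valid whenever $\mathbb EX>0$.

## Appendix A. Proof of Proposition 1

(i) Since $|\langle W_k,z\rangle|\le1$ and $t\ge2$,
$$
\mathbb 1\{\langle V,z\rangle<0\}\le\mathbb 1\{\langle V-W_k,z\rangle<1\}\le\mathbb 1\{\langle V,z\rangle<t\}.
$$
The middle function is independent of $S_k$. Its averages under $\mu_k$ and over $S_k$ therefore have the same expectation.

(ii) Since $t<2K/(K+1)$, there is $0\le\epsilon<1/(K+1)$ with $1+(K-1)\epsilon\ge t$. Give client $k$ uniform labels and features $x=R(\sqrt{1-\epsilon}\,e_k+y\sqrt\epsilon\,e_0)$. Let $s_k\in\{\pm1\}$ be a majority label of $S_k$, and let $W_k=\sqrt{1-\epsilon}\,s_ke_k+\sqrt\epsilon\,e_0$.

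For a point of client $k$ we have $\langle V,z\rangle=K\epsilon+(1-\epsilon)ys_k$. This is at least $t$ if $y=s_k$, and negative otherwise. Hence $\operatorname{gen}_\theta=\frac1{2nK}\sum_k|\sum_iy_{k,i}|$. Its mean is at least $1/\sqrt{12n}$ by Khintchine's inequality, and its second moment is at most $1/(4n)$. Paley–Zygmund completes the proof. ∎

## Appendix B. Proof of Theorem 1

### 1) An erasure lemma

Let $\eta_1,\dots,\eta_K$ and a finite set $\mathcal V$ lie in the unit ball. Let $\lambda\ge1$ and $t\ge80L$, where $L=\log(2K(K+|\mathcal V|))$. Put
$$
\kappa=\frac{t^2}{80L},\qquad T=\max\Big(\lambda,\frac K\kappa\Big),\qquad \beta=\sqrt{\frac TK}.
$$
Note that $\kappa\ge t$. Let $P$ be the uniform law on $\{\pm1\}^K$.

**Lemma 1.** Let $u_k:\mathbb R^d\to\mathbb R$ and $\gamma_k:\{\pm1\}^K\to\mathbb R$ be bounded in absolute value by $1/(8\beta)$. Suppose that
$$
J_ku_k(v)\ge\gamma_k(J)\quad\text{whenever}\quad\Big\|v-\sum_jJ_j\eta_j\Big\|_{\mathcal V}\le\frac t2. \tag{1}
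$$
If $J\sim Q$, where $D_{KL}(Q\|P)\le\lambda$ and $\mathbb E\sum_k\gamma_k^2\le34K$, then
$$
\mathbb E\sum_k\gamma_k\le C\sqrt K\,\lambda^{1/3}T^{1/6}.
$$

*Proof.* Let $q=\frac12(\lambda/T)^{2/3}\le\frac12$. Draw $J\sim Q$, and then draw erasure indicators $B_1,\dots,B_K\in\{0,1\}$ one after another. With $\mathcal F_k=\sigma(J_j,B_j:j\le k)$, define recursively
$$
D_{k-1}=\sum_{j<k}(B_j-q)J_j\eta_j,\qquad \vartheta_k=\operatorname{clip}_{1/4}\Big(\frac{\langle D_{k-1},\eta_k\rangle}\kappa\Big),
$$
$$
g_k=\beta\,\mathbb E[J_k\gamma_k\mid\mathcal F_{k-1}]+\vartheta_k,\qquad h_k=\beta\gamma_k-J_kg_k,
$$
$$
\mathbb P(B_k=1\mid J,B_1,\dots,B_{k-1})=q(1+h_k).
$$
On histories of probability zero, set the conditional expectation to $0$. The variable $g_k$ is a function of $(J_j,B_j)_{j<k}$. We have $|g_k|\le3/8$ and $|h_k|\le1/2$, so the construction is well defined.

*Step 1: The unerased signs determine the sum.* By construction,
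$$
\mathbb E[(B_k-q)J_k\mid\mathcal F_{k-1}]=q\,\mathbb E[J_kh_k\mid\mathcal F_{k-1}]=-q\vartheta_k .
$$
So $\xi_k=(B_k-q)J_k+q\vartheta_k$ is a martingale difference. It satisfies $|\xi_k|\le2$, and its conditional variance is at most $\frac32q+q^2\le2q$.

Define the unclipped process by $\tilde D_0=0$ and
$$
\tilde D_k=A_k\tilde D_{k-1}+\xi_k\eta_k,\qquad A_k=I-\frac q\kappa\eta_k\eta_k^\top .
$$
Fix $k$ and a vector $z$ with $\|z\|\le1$. Define deterministic vectors $z_k=z$ and $z_{j-1}=A_jz_j$. Then
$$
\langle\tilde D_k,z\rangle=\sum_{j\le k}\xi_j\langle\eta_j,z_j\rangle,\qquad \|z_{j-1}\|^2\le\|z_j\|^2-\frac q\kappa\langle\eta_j,z_j\rangle^2 .
$$
Telescoping gives $q\sum_j\langle\eta_j,z_j\rangle^2\le\kappa$. The first sum is thus a martingale with increments at most $b=2$ in absolute value and total conditional variance at most $v=2\kappa$.

Freedman's inequality [15] bounds the probability that its absolute value exceeds $s$ by $2\exp(-s^2/(2v+2bs/3))$. For $s=t/4\le\kappa/4$, this is at most $2e^{-L}$. By a union bound, the event
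$$
\mathcal G=\Big\{\|\tilde D_K\|_{\mathcal V}\le\tfrac t4\ \text{ and }\ |\langle\tilde D_{k-1},\eta_k\rangle|\le\tfrac t4\text{ for all }k\Big\}
$$
has probability at least $1-1/K$.

On $\mathcal G$, induction on $k$ shows that no clipping occurs and that $D_k=\tilde D_k$. The vector
$$
\hat V=\frac1{1-q}\sum_k(1-B_k)J_k\eta_k
$$
depends only on $B$ and the unerased signs. It satisfies $\sum_kJ_k\eta_k-\hat V=D_K/(1-q)$. Hence, by (1),
$$
J_ku_k(\hat V)\ge\gamma_k\quad\text{for all }k,\text{ on }\mathcal G. \tag{2}
$$
The variance bound also gives $\mathbb E\vartheta_k^2\le2/\kappa+1/(16K)$. Together with Jensen's inequality and $\mathbb E\sum_k\gamma_k^2\le34K$, this yields
$$
\mathbb E\sum_kg_k^2\le CT,\qquad \mathbb E\sum_kh_k^2\le CT. \tag{3}
$$

*Step 2: A second way to generate $(J,B)$.* Draw the $B_k$ independently from $\mathrm{Bern}(q)$, draw the unerased signs uniformly, and compute $\hat V$. Then draw the erased signs in increasing order of $k$, giving the value $J_k$ probability $(1+\hat h_k)/2$, where
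$$
\hat h_k=J_k\big(\beta u_k(\hat V)-g_k\big)\in[-\tfrac12,\tfrac12].
$$
This is a valid procedure because $g_k$ depends only on earlier coordinates. It assigns to $(J,B)$ the probability
$$
2^{-K}\prod_{B_k=0}(1-q)\prod_{B_k=1}q(1+\hat h_k).
$$
The relative entropy of the true law with respect to this law is nonnegative, so
$$
0\le\lambda+\mathbb E\sum_kB_k\log\frac{1+h_k}{1+\hat h_k}+\mathbb E\sum_k(1-B_k)\log\Big(1-\frac{qh_k}{1-q}\Big).
$$
By (2), the first sum is nonpositive on $\mathcal G$. Elsewhere it is at most $K\log3$, so its expectation is at most $\log3$.

In the second sum, use $\log(1-x)\le-x$ and replace $1-B_k$ by its conditional mean $1-q-qh_k$. The $k$-th term then has expectation at most $\mathbb E[-qh_k+2q^2h_k^2]$. With (3),
$$
\mathbb E\sum_kh_k\le\frac{\lambda+\log3}q+CqT. \tag{4}
$$

*Step 3: The cost of steering.* Let $m_k=\mathbb E[J_k\mid\mathcal F_{k-1}]$. Let $H$ be the relative entropy of the law of $(J,B)$ with respect to $P\otimes\mathrm{Bern}(q)^{\otimes K}$.

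The chain rule in the order $J_1,B_1,J_2,B_2,\dots$ and Pinsker's inequality give $H\ge\frac12\mathbb E\sum_km_k^2$. The chain rule in the order $J,B_1,B_2,\dots$ and the bound $D_{KL}\le\chi^2$ give $H\le\lambda+2q\,\mathbb E\sum_kh_k^2$. By Cauchy–Schwarz and (3),
$$
\mathbb E\sum_kJ_kg_k=\mathbb E\sum_km_kg_k\le C\sqrt{T(\lambda+qT)}. \tag{5}
$$

Since $\beta\gamma_k=h_k+J_kg_k$, adding (4) and (5) gives
$$
\beta\,\mathbb E\sum_k\gamma_k\le C\Big(\frac\lambda q+\sqrt{\lambda T}+\sqrt q\,T\Big)\le C\lambda^{1/3}T^{2/3}.
$$
Dividing by $\beta$ proves the lemma. ∎

### 2) Symmetrization

For use in Appendix E, we prove Theorem 1 for slightly more general scores. Let each data point $\zeta$ have a vector $z(\zeta)$ in the unit ball and an offset $o(\zeta)\in\mathbb R$, both fixed functions of $\zeta$. Put $f(v,\zeta)=o(\zeta)+\langle v,z(\zeta)\rangle$ and
$$
\operatorname{gen}=\frac1K\sum_k\Big[\mu_k\big(f(V,\cdot)<0\big)-\frac1n\#\{\zeta\in S_k:f(V,\zeta)<t\}\Big].
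$$
We show that if $t\ge C_0\log(2nK)$, then with probability at least $1-\delta$,
$$
\operatorname{gen}\le C\sqrt{\frac{\lambda+(\lambda^2Kt^{-2}\log(2nK))^{1/3}}{nK}}. \tag{6}
$$
Theorem 1 is the case $o=0$.

For each client, draw two independent copies $(S_k^\pm,W_k^\pm)$ and an independent uniform sign $J_k$. Copy $J_k$ is the real client, and copy $-J_k$ is its ghost. Then $V=V_0+\sum_kJ_k\eta_k$, where $V_0=\frac12\sum_k(W_k^++W_k^-)$ and $\eta_k=\frac12(W_k^+-W_k^-)$.

Let $\mathcal V$ list the vectors $z(\zeta)$ of all $2nK$ points, with multiplicity. Define $L,\kappa,T,\beta$ as above. For large $C_0$ we have $t\ge80L$. Set
$$
\gamma_k=\frac{\#\{\zeta\in S_k^{-J_k}:f(V,\zeta)<0\}-\#\{\zeta\in S_k^{J_k}:f(V,\zeta)<t\}}{\sqrt n},
$$
$$
u_k(v)=\frac{\#\{\zeta\in S_k^-:f(v,\zeta)<t/2\}-\#\{\zeta\in S_k^+:f(v,\zeta)<t/2\}}{\sqrt n}.
$$
Suppose that $\|v-V\|_{\mathcal V}\le t/2$. On each of the $2nK$ points, $f(V,\zeta)<0$ implies $f(v,\zeta)<t/2$, which implies $f(V,\zeta)<t$. Therefore
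$$
J_ku_k(v)\ge\gamma_k\quad\text{whenever }\|v-V\|_{\mathcal V}\le t/2. \tag{7}
$$

Given the real clients, $\sum_k\gamma_k$ has mean $K\sqrt n\operatorname{gen}$ and variance at most $K/4$. By Chebyshev's inequality, it is at least $K\sqrt n\operatorname{gen}-\sqrt K$ with conditional probability at least $3/4$. Since $\frac43\cdot2e^{-\lambda}\le\delta$, the bound (6) follows once we show, for an absolute constant $C_1$, that
$$
\mathbb P\Big(\sum_k\gamma_k>C_1\sqrt K\lambda^{1/3}T^{1/6}\Big)\le2e^{-\lambda}. \tag{8}
$$

### 3) Clients with large errors

We claim that with probability at least $1-e^{-\lambda}$,
$$
\sum_{k\in I}(\gamma_k^+)^2\le4\lambda+4|I|\log\frac{8eK}{|I|}\quad\text{for all nonempty }I\subseteq[K]. \tag{9}
$$

Fix disjoint sets $I_1,I_2$ with $|I_1\cup I_2|=j\ge1$. Using the real models, let
$$
v=V-\sum_{k\in I_1}W_k+\sum_{k\in I_2}W_k .
$$
This vector is independent of the real and ghost data of the clients in $I_1$. Given $v$, the variables $J_ku_k(v)$, $k\in I_1$, are independent and centered. By Hoeffding's lemma they are sub-Gaussian with variance proxy $1/2$, so $\mathbb E[e^{u_k(v)^2/2}\mid v]\le\sqrt2$. Markov's inequality gives
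$$
\mathbb P\Big(\sum_{k\in I_1}u_k(v)^2>2\lambda+2j\log\frac{8eK}j\Big)\le2^{j/2}\Big(\frac j{8eK}\Big)^je^{-\lambda}.
$$
There are at most $(2eK/j)^j$ ordered pairs $(I_1,I_2)$ for each $j$. So with probability at least $1-e^{-\lambda}$, none of these events occurs.

Banaszczyk's theorem [13] states that vectors of norm at most $1/5$ can be signed so that their sum lies in any given convex body of standard Gaussian measure at least $1/2$. The set $\{v:\|v\|_{\mathcal V}\le\sqrt{2\log(4|\mathcal V|)}\}$ contains such a body. Hence every $I$ has a partition $I_1\cup I_2$ with
$$
\Big\|\sum_{I_1}W_k-\sum_{I_2}W_k\Big\|_{\mathcal V}\le5\sqrt{2\log(8nK)}\le t/2 .
$$
Applying (7) to both $(I_1,I_2)$ and $(I_2,I_1)$ proves (9).

Taking $I=[K]$, and then $I=\{k:\gamma_k>A\}$, in (9) gives
$$
\sum_k(\gamma_k^+)^2\le4\lambda+13K,\qquad \sum_{k:\gamma_k>A}\gamma_k^2\le8\lambda\ \text{ if }A\ge\sqrt{8\log(8eK)}. \tag{10}
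$$

### 4) Proof of (8)

If $\lambda>K$, then (8) follows from (10) and Cauchy–Schwarz. So assume $\lambda\le K$.

Condition on both copies of all clients, leaving only $J$ random. Let $\mathcal E$ be the set of $J$ for which (9) holds and $\sum_k\gamma_k>C_1\sqrt K\lambda^{1/3}T^{1/6}$. It suffices to show that $P(\mathcal E)<e^{-\lambda}$. Suppose otherwise, and let $Q$ be uniform on $\mathcal E$, so that $D_{KL}(Q\|P)\le\lambda$.

Let $A=1/(8\beta)$, and let $b^*$ maximize $F(b)=\mathbb E_Q\sum_k\operatorname{clip}_b(\gamma_k)$ over $[0,A]$. Then
$$
0\le\int_0^{b^*}\big(F(b^*)-F(b)\big)\,db=\frac12\mathbb E_Q\sum_k\operatorname{sgn}(\gamma_k)\operatorname{clip}_{b^*}(\gamma_k)^2 .
$$
Consequently, by (10),
$$
\mathbb E_Q\sum_k\operatorname{clip}_{b^*}(\gamma_k)^2\le2\,\mathbb E_Q\sum_k(\gamma_k^+)^2\le34K .
$$
Clipping is odd and nondecreasing, so it preserves (7). Lemma 1 therefore applies to $\operatorname{clip}_{b^*}(\gamma_k)$ and $\operatorname{clip}_{b^*}(u_k(V_0+\cdot))$. It gives $F(A)\le F(b^*)\le C\sqrt K\lambda^{1/3}T^{1/6}$.

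It remains to bound $\sum_k(\gamma_k-A)^+$ on $\mathcal E$, using (10).

- If $T=\lambda$, this sum is at most $17K/A=136\sqrt{K\lambda}$.
- If $T=K/\kappa$, then $A^2=\kappa/64\ge8\log(8eK)$ for large $C_0$. The sum is then at most $8\lambda/A\le8\sqrt{K\lambda}$.

In both cases $\mathbb E_Q\sum_k\gamma_k\le C\sqrt K\lambda^{1/3}T^{1/6}$, with $C$ independent of $C_1$. For $C_1\ge C$, this contradicts the definition of $\mathcal E$. ∎

## Appendix C. Proof of Theorem 2

### 1) Part (i)

Let $N=K/M$. The hypotheses give $N\ge t^2/c\ge\log(3K)/c$, where we may choose $c$ as small as needed. A subscript $m$ denotes the coordinate along $e_m$. Put
$$
U_m=\frac1{\sqrt n}\sum_kT_{k,m},\qquad X_m=\operatorname{sgn}(V_m)\,U_m,\qquad X=\sum_mX_m .
$$
Let $\mathcal B$ be the event that $|V_m|\ge t$ for all $m$. On $\mathcal B$, the margin loss equals the 0–1 loss and the population risk is $1/2$. Hence
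$$
\operatorname{gen}_\theta=\frac{X}{2K\sqrt n}\quad\text{on }\mathcal B. \tag{11}
$$

*Step 1: Moments.* We have $\mathbb ET_{k,m}^2=n\alpha_{k,m}$. Conditioning on the number of samples at each point gives $\mathbb E[T_{k,m}^2\|T_k\|^2]\le3n^2\alpha_{k,m}$.

If $\alpha_{k,m}>0$, reweight the probability measure by $T_{k,m}^2/(n\alpha_{k,m})$. Under the new measure, $\|T_k\|^2$ has mean at most $3n$. Jensen's inequality for $x^{-1}$, $x^{-1/2}$ and $x^{1/2}$ gives
$$
\mathbb EW_{k,m}^2\ge\frac{\alpha_{k,m}}3,\qquad \mathbb E\frac{W_{k,m}T_{k,m}}{\sqrt n}\ge\frac{\alpha_{k,m}}{\sqrt3},\qquad \mathbb E\Big|\frac{T_{k,m}}{\sqrt n}\Big|^3\le\sqrt3\,\alpha_{k,m}.
$$
The pairs $(W_{k,m},T_{k,m})$ are symmetric about the origin and independent across $k$. Summing over $k$,
$$
\mathbb EU_m^2=N,\qquad \mathbb EV_m^2\ge N/3,\qquad \mathbb E(V_m-U_m/2)^2\le\mathbb EV_m^2-N/4 . \tag{12}
$$

*Step 2: The mean of $X$.* Write $V'=V_m-W_{k,m}$. By symmetry,
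$$
2\,\mathbb E[T_{k,m}\operatorname{sgn}V_m]=\mathbb E\big[T_{k,m}\big(\operatorname{sgn}(V'+W_{k,m})-\operatorname{sgn}(V'-W_{k,m})\big)\big].
$$
This is nonnegative because $T_{k,m}$ and $W_{k,m}$ have the same sign. So $\mathbb EX_m\ge0$ for every $m$.

We need the following estimate. If $Y$ is a sum of independent centered variables whose third absolute moments add up to at most $\Gamma$, then
$$
\Big|\,\mathbb E|Y|-\sqrt{2\,\mathbb EY^2/\pi}\,\Big|\le C\Gamma^{1/3}.
$$
It follows from Lindeberg's replacement argument applied to $\sqrt{y^2+\Gamma^{2/3}}$. This function is within $\Gamma^{1/3}$ of $|y|$, and its third derivative is $O(\Gamma^{-2/3})$.

Since $\sum_m\mathbb EV_m^2\le K$, at least half of the indices have $\mathbb EV_m^2\le2N$. For such $m$, the estimate applies to $V_m$ and to $V_m-U_m/2$ with $\Gamma=CN$. By (12), their standard deviations differ by at least $\sqrt N/12$. Convexity of the absolute value gives $X_m\ge2(|V_m|-|V_m-U_m/2|)$. Hence, for small $c$,
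$$
\mathbb EX_m\ge\sqrt{2/\pi}\,\frac{\sqrt N}6-CN^{1/3}\ge\frac{\sqrt N}{10}.
$$
We conclude that $\mathbb EX\ge\sqrt{MK}/20$. Also $\mathbb EX^2\le M\sum_m\mathbb EU_m^2=MK$.

*Step 3: Conditioning on magnitudes.* Let $\mathcal M=(|T_{k,m}|)_{k,m}$ and $s_m^2=\mathbb E[U_m^2\mid\mathcal M]$. Consider the conditions
$$
\mathbb E[X\mid\mathcal M]\ge\frac{\sqrt{MK}}{40},\qquad \sum_ms_m^2\le6400K,\qquad \min_m\sum_kW_{k,m}^2\ge\frac N6 . \tag{13}
$$
The first holds with probability at least $1/1600$, by Paley–Zygmund. The second fails with probability at most $1/6400$, by Markov's inequality. The third fails with probability at most $Me^{-N/24}\le1/6400$, by Chernoff's bound. So all three hold with probability at least $1/3200$.

*Step 4: Missing the margin.* Condition on a value of $\mathcal M$ satisfying (13). The signs of the nonzero $T_{k,m}$ are independent and uniform, so the pairs $(V_m,U_m)$ are independent across $m$.

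Each $V_m$ is a sum of independent signs with coefficients at most $1$, and its variance is at least $N/6$. The Berry–Esseen theorem gives $\mathbb P(|V_m|<t)\le\epsilon$, where $\epsilon=Ct/\sqrt N$ is as small as we wish. Therefore
$$
\mathbb P(\mathcal B)\ge e^{-2\epsilon M}\ge\exp\big(-C\sqrt{M^3/\tau}\big).
$$
For $X_m$, conditioning on $\mathcal B$ amounts to conditioning on $|V_m|\ge t$. By Cauchy–Schwarz, this changes its mean by at most $s_m\sqrt{2\epsilon}$. Its second moment remains at most $2s_m^2$. For small $\epsilon$, (13) then gives
$$
\mathbb E[X\mid\mathcal B]\ge\sqrt{MK}/80,\qquad \mathbb E[X^2\mid\mathcal B]\le CMK .
$$
By Paley–Zygmund, $\mathbb P(X\ge\sqrt{MK}/160\mid\mathcal B)\ge c$. Together with (11) and Step 3, this proves (i).

### 2) Part (ii)

Here $W_k=\operatorname{sgn}(Y_k)e_1$, where $Y_k$ is the sum of the labels of client $k$. For odd $n$, the relation $\mathbb P(Y_k=-j)=3^{-j}\mathbb P(Y_k=j)$ gives $\mathbb E\operatorname{sgn}Y_k\ge1/2$. The same bound holds for even $n$, since dropping one label preserves a nonzero sign and breaks a tie symmetrically.

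As $V_1\le K$ and $\mathbb EV_1\ge K/2$, we get $\mathbb P(V_1\ge K/4)\ge1/3$. On this event $V_1\ge t$, so $\operatorname{gen}_\theta=\frac14-\frac Z{nK}$, where $Z\sim\mathrm{Bin}(nK,\frac14)$ counts the negative labels.

The standard lower bound on binomial tails gives $\mathbb P(Z\le nK/4-s\sqrt{nK})\ge ce^{-Cs^2}$ for $0\le s\le\sqrt{nK}/8$. Both events are increasing in the independent labels. By Harris's inequality, their intersection has probability at least the product of their probabilities. ∎

## Appendix D. Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, let $c_1$ be a small absolute constant.

Theorem 2(ii) with $s=c_1\sqrt\lambda$ gives an error of at least $c_1\sqrt{\lambda/(nK)}$ with probability at least $ce^{-\lambda/2}$. For $\lambda\ge\lambda_0$, this probability exceeds $\delta=3e^{-\lambda}$. This settles the case $c_1(\lambda^2\tau)^{1/3}\le\lambda$.

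Otherwise $\lambda\le\tau$, and $M=\lfloor c_1(\lambda^2\tau)^{1/3}\rfloor$ satisfies $1\le M\le c_1\tau$. Theorem 2(i) with $\alpha_{k,m}=1/M$ gives an error of at least $c\sqrt{M/(nK)}$, again with probability at least $ce^{-\lambda/2}>\delta$. ∎

## Appendix E. Proof of Theorem 3

Let $\mathcal H$ be the span of the centers, and let $\Pi$ be the orthogonal projection onto $\mathcal H^\perp$. Every feature satisfies $\|\Pi x\|\le\rho$.

(i) Take a $\theta/(4R)$-net of the unit ball of $\mathcal H$, with at most $(1+8R/\theta)^p$ points. For each point $w$ of the net, apply (6) with $\bar\lambda$ in place of $\lambda$ and
$$
z(x,y)=\frac{y\,\Pi x}\rho,\qquad o(x,y)=\frac K\rho\Big(y\langle w,x\rangle-\frac\theta4\Big),\qquad t=\frac{K\theta}{2\rho}.
$$
With probability at least $1-\delta$, the resulting bound holds for all $w$ simultaneously.

Choose $w$ nearest to $\overline W-\Pi\overline W$. For every data point $\zeta=(x,y)$,
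$$
y\langle\overline W,x\rangle-\frac\theta2\le\frac\rho Kf(V,\zeta)\le y\langle\overline W,x\rangle .
$$
So a misclassified point has $f<0$, and a point with $f<t$ has margin less than $\theta$. Hence $\operatorname{gen}_\theta\le\operatorname{gen}$ for this $w$, which proves (i).

(ii) Let $(X,Y)$ have the common client distribution constructed in Appendix D, with $\rho$ in place of $R$. It uses at most $K$ dimensions, so we may place it in $\mathcal H^\perp$. Let $\nu_m$ be the law of $(a_m+X,Y)$, and let each client run the SVM, with radius $\rho$, on the features $\Pi x$.

For every split, the projected samples are independent copies of $(X,Y)$, and $\overline W\in\mathcal H^\perp$. The error therefore has the same law as in Appendix D, and the lower bound follows. ∎
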